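\documentclass[3p,fleqn]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{remark}{Remark}

\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\journal{}

\begin{document}
\begin{frontmatter}
\title{A short convergence proof of the general constraint preconditioning iteration method for singular saddle-point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For singular saddle-point problems with nonsymmetric positive definite $(1,1)$ block, Yang, Zhang and Wu obtained a necessary and sufficient condition for the convergence of the general constraint preconditioning (GCP) iteration method. We give a short and self-contained proof of their theorem. The coefficient matrix is written as the preconditioner times $I-N$, for an explicit matrix $N$, and the powers of the iteration matrix then follow in closed form. No semi-convergence criterion, index computation or formula for the Moore-Penrose inverse of the preconditioner is needed. Moreover, their convergence conditions for two particular choices of the preconditioner are both derived from one Rayleigh quotient.
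\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:1}
Consider the consistent linear system of saddle-point form
\begin{equation}\label{eq:A}
Ax:=\begin{pmatrix} W & B^T\\ -B & 0\end{pmatrix}\begin{pmatrix}u\\ v\end{pmatrix}=b,\qquad b\in\operatorname{range}(A),
\end{equation}
in which $W\in\mathbb{R}^{n\times n}$ is nonsymmetric and positive definite, and $B\in\mathbb{R}^{m\times n}$ has rank less than $m$. Throughout, a real matrix $C$ is called positive definite if $u^TCu>0$ for all real $u\neq0$. Discretized incompressible flows and optimization problems with redundant constraints lead to such systems; see the survey \cite{BGL}.

A constraint preconditioner keeps the off-diagonal blocks of $A$ and replaces $W$ by a positive definite matrix $P$, that is,
\begin{equation}\label{eq:M}
M=\begin{pmatrix} P & B^T\\ -B & 0\end{pmatrix}.
\end{equation}
When $B$ has full row rank, $M$ is invertible, and the spectrum of $M^{-1}A$ was described by Keller, Gould and Wathen \cite{KGW} and by Cao \cite{Cao02}. Write $H=(W+W^T)/2$ and $S=(W-W^T)/2$. Golub and Wathen \cite{GW} analyzed the stationary iteration induced by $M$ for $P=\omega H$ with $\omega>0$. For problems with a large skew-symmetric part, Botchev and Golub \cite{BG} introduced
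\begin{equation}\label{eq:P}
P=\frac1\omega(I+\omega L_s)(I+\omega U_s),
\end{equation}
where $L_s$ is the strictly lower triangular part of $S$ and $U_s=-L_s^T$.

When $B$ is rank deficient, $M$ has no inverse. Cao \cite{Cao08} studied, for general singular systems, the scheme
\begin{equation}\label{eq:it}
x^{(k+1)}=x^{(k)}+M^\dag\big(b-Ax^{(k)}\big),
\end{equation}
where $M^\dag$ is the Moore-Penrose inverse. With $M$ as in \eqref{eq:M}, this is the general constraint preconditioning (GCP) iteration method of Yang, Zhang and Wu \cite{YZW}. It is said to be convergent if, for every $x^{(0)}$, the iterates tend to a solution of \eqref{eq:A}. Put
\begin{equation}\label{eq:X}
E=BP^{-1}B^T,\qquad X=P^{-1}-P^{-1}B^TE^\dag BP^{-1}.
\end{equation}
Let $\rho(\cdot)$ denote the spectral radius and $\gamma(\cdot)$ the largest modulus of an eigenvalue different from $1$. The main result of \cite{YZW}, Theorem 2.2 there, states that the GCP method is convergent if and only if $\gamma(X(P-W))<1$.

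The proof in \cite{YZW} starts from a criterion of Cao \cite{Cao08}, which consists of a null space condition, an index condition and a spectral condition. These are checked one by one, using a block formula for $M^\dag$ and identities for $E^\dag$ taken from Zhang and Shen \cite{ZS}. Dou, Yang and Wu \cite{DYW} later treated a related method in the same way. For $P=\omega H$, the analysis in \cite{YZW} continues with a rank count and eigenvalue interlacing. For \eqref{eq:P}, it uses a regularization of $E^\dag$, the Sherman-Morrison-Woodbury formula and a passage to the limit.

In this work, we prove all three convergence theorems of \cite{YZW} without these tools. The only property of the Moore-Penrose inverse that the proofs use is $CC^\dag C=C$. The argument is close in spirit to the proper splittings of Berman and Plemmons \cite{BP}, in which $A$ and $M$ have the same range and null space and convergence is decided by $\rho(M^\dag(M-A))$. The identity $EE^\dag B=B$ is due to \cite{ZS}, and reading the eigenvalues on the null space of $B$ is the idea of \cite{KGW,Cao02}. We prove whatever we need of these. The theorems belong to \cite{YZW}; the contribution here is the shorter route to them.

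The paper proceeds as follows. Section \ref{sec:2} proves the convergence criterion for an arbitrary positive definite $P$. Section \ref{sec:3} treats the two particular choices of $P$. A small example is worked out in Section \ref{sec:4}, and Section \ref{sec:5} concludes.

\section{Convergence properties}\label{sec:2}
In this section, $P$ is any positive definite matrix, symmetric or not. Definiteness enters through the following familiar fact.

\begin{lemma}\label{lem:ker}
Let $C\in\mathbb{R}^{n\times n}$ be positive definite. If real vectors $u$ and $v$ satisfy $Cu+B^Tv=0$ and $Bu=0$, then $u=0$ and $B^Tv=0$.
\end{lemma}
\emph{Proof}. We have $u^TCu=-(Bu)^Tv=0$. Hence $u=0$, and then $B^Tv=0$. \hfill$\Box$

\subsection{A factorization of matrix $A$}
If $E^Tv=0$, then Lemma \ref{lem:ker} with $C=P^T$ and $u=-P^{-T}B^Tv$ gives $B^Tv=0$. Taking orthogonal complements, we get $\operatorname{range}(B)\subseteq\operatorname{range}(E)$, and so $EE^\dag B=B$. With $Y=E^\dag BP^{-1}$, definition \eqref{eq:X} therefore yields
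\begin{equation}\label{eq:XY}
PX+B^TY=I,\qquad BX=0.
\end{equation}
Define
\[
N=\begin{pmatrix} X(P-W) & 0\\ Y(P-W) & 0\end{pmatrix}.
\]
By \eqref{eq:XY}, $MN=\operatorname{diag}(P-W,\,0)=M-A$, that is,
\begin{equation}\label{eq:fac}
A=M(I-N).
\end{equation}

\subsection{The spectrum of matrix $N$}
By Lemma \ref{lem:ker}, every null vector of $M$ or of $A$ has zero first block. Since the second block column of $N$ vanishes,
\begin{equation}\label{eq:kill}
Nx=0\quad\text{whenever}\quad Mx=0\ \text{ or }\ Ax=0.
\end{equation}
If $Nx=x$, then $Ax=0$ by \eqref{eq:fac}, and so $x=Nx=0$. Thus $1$ is not an eigenvalue of $N$. As $N$ is block triangular, it follows that
\begin{equation}\label{eq:rho}
\rho(N)=\rho(X(P-W))=\gamma(X(P-W)).
\end{equation}

\subsection{The powers of the iteration matrix}
Fix a solution $x_*$ of \eqref{eq:A}. The errors $e^{(k)}=x^{(k)}-x_*$ satisfy $e^{(k)}=T^ke^{(0)}$, where $T=I-M^\dag A$. Let $Q=I-M^\dag M$. Then $MQ=0$, so that $Q^2=Q$. Also $NQ=0$ by \eqref{eq:kill}, and $AQ=0$ by \eqref{eq:fac}. Substituting \eqref{eq:fac} into $T$ gives $T=Q+(I-Q)N$. Hence $QT=Q$ and $NT=N^2$, and induction on $k$ gives
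\begin{equation}\label{eq:pow}
T^k=Q+(I-Q)N^k,\qquad k\geq1.
\end{equation}

If $\rho(N)<1$, then \eqref{eq:pow} shows that $x^{(k)}\to x_*+Qe^{(0)}$. This limit solves \eqref{eq:A}, because $AQ=0$.

Conversely, suppose that $x^{(k)}$ has a limit for every $x^{(0)}$. Then $N^{k+1}e^{(0)}=Ne^{(k)}$ has a limit for every $e^{(0)}$. That limit is a fixed vector of $N$, and is therefore zero. Thus $N^k\to0$, i.e., $\rho(N)<1$.

In view of \eqref{eq:rho}, we have proved the main theorem.

\begin{theorem}[{\cite[Theorem 2.2]{YZW}}]\label{thm:main}
Let $W$ and $P$ be positive definite, let $b\in\operatorname{range}(A)$, and let $M$ and $X$ be given by \eqref{eq:M} and \eqref{eq:X}. Then the iterates \eqref{eq:it} tend to a solution of \eqref{eq:A} for every $x^{(0)}$ if and only if
\[
\gamma(X(P-W))<1.
\]
\end{theorem}

\begin{remark}
The proof gives slightly more than the statement. It makes no assumption on the rank of $B$, and in the converse the limits were not assumed to be solutions. Moreover, it remains valid word for word if $M^\dag$ and $E^\dag$ are replaced by arbitrary matrices $M^-$ and $E^-$ with $MM^-M=M$ and $EE^-E=E$.
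\end{remark}

\begin{remark}
For the Moore-Penrose inverse, $Q$ is the orthogonal projector onto $\operatorname{null}(M)$. By Lemma \ref{lem:ker}, $\operatorname{null}(M)=\{0\}\times\operatorname{null}(B^T)=\operatorname{null}(A)$. Choosing $x_*=A^\dag b$, we see that the limit is $A^\dag b+Qx^{(0)}$, which is the solution nearest to $x^{(0)}$ in the Euclidean norm.
\end{remark}

\section{The choices of matrix $P$}\label{sec:3}
In this section, we apply Theorem \ref{thm:main} to $P=\omega H$ and to the matrix \eqref{eq:P}. Both cases rest on the following lemma, in which $z^*$ is the conjugate transpose of $z$.

\begin{lemma}\label{lem:ray}
Let $P$ be positive definite. For each nonzero eigenvalue $\lambda$ of $X(P-W)$, there is a unit vector $z\in\mathbb{C}^n$ such that
\begin{equation}\label{eq:ray}
\lambda=\frac{z^*(P-W)z}{z^*Pz}.
\end{equation}
\end{lemma}
\emph{Proof}. Let $\lambda z=X(P-W)z$ with $\|z\|_2=1$. By \eqref{eq:XY}, we have $Bz=0$, and hence $z^*PX=z^*$. Multiplying the eigenvalue equation by $z^*P$ gives $\lambda z^*Pz=z^*(P-W)z$. Finally, $z^*Pz\neq0$, since its real part is positive. \hfill$\Box$

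\subsection{Symmetric submatrix $P$}
Let $P=\omega H$ with $\omega>0$, and put $\mu=\rho(H^{-1/2}SH^{-1/2})$. The matrix $H^{-1/2}SH^{-1/2}$ is skew-symmetric, so its $2$-norm equals $\mu$. Therefore $z^*Sz=i\eta\,z^*Hz$ with $\eta$ real and $|\eta|\leq\mu$. Now \eqref{eq:ray} reads $\lambda=(\omega-1-i\eta)/\omega$, and so
\[
|\lambda|^2\leq\frac{(\omega-1)^2+\mu^2}{\omega^2}.
\]
The right-hand side is less than $1$ exactly when $2\omega>1+\mu^2$. Theorem \ref{thm:main} then gives the following result.

\begin{theorem}[{\cite[Theorem 3.2]{YZW}}]\label{thm:sym}
Let $W$ be positive definite and $P=\omega H$. The GCP method \eqref{eq:it} for the consistent system \eqref{eq:A} is convergent whenever
\[
\omega>\frac12\Big(1+\rho\big(H^{-1/2}SH^{-1/2}\big)^2\Big).
\]
\end{theorem}

\subsection{Non-symmetric submatrix $P$}
Let $P$ be given by \eqref{eq:P}. Expanding the product, we get $P=P_H+S$ with the symmetric matrix $P_H=\omega^{-1}I-\omega L_sL_s^T$. Let $\lambda_{\max}(H)$ be the largest eigenvalue of $H$, and suppose that $\omega>0$ satisfies
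\begin{equation}\label{eq:om}
2\|L_s\|_2^2\,\omega^2+\lambda_{\max}(H)\,\omega-2<0.
\end{equation}
For any unit vector $z\in\mathbb{C}^n$, write $p=z^*P_Hz$, $h=z^*Hz$ and $is=z^*Sz$, where $p$, $h$ and $s$ are real. Then
\[
2p\geq\frac2\omega-2\omega\|L_s\|_2^2>\lambda_{\max}(H)\geq h>0.
\]
In particular $p>0$, so $P$ is positive definite and Lemma \ref{lem:ray} applies. Since $0<h<2p$, every nonzero eigenvalue of $X(P-W)$ satisfies
\[
|\lambda|=\frac{|p-h|}{|p+is|}\leq\frac{|p-h|}{p}<1.
\]
As $W$ is nonsymmetric, $L_s\neq0$. Solving \eqref{eq:om} for $\omega$ and using Theorem \ref{thm:main}, we arrive at the last result.

\begin{theorem}[{\cite[Theorem 3.4]{YZW}}]\label{thm:tri}
Let $W$ be nonsymmetric and positive definite, and let $P$ be given by \eqref{eq:P}. The GCP method \eqref{eq:it} for the consistent system \eqref{eq:A} is convergent whenever
\[
0<\omega<\frac{\sqrt{\lambda_{\max}(H)^2+16\|L_s\|_2^2}-\lambda_{\max}(H)}{4\|L_s\|_2^2}.
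\]
\end{theorem}

\section{An example}\label{sec:4}
Numerical experiments with the GCP method on the Oseen equations can be found in \cite{YZW}. Here we illustrate the theorems with a problem that can be solved by hand. Take
\[
W=\begin{pmatrix}1&-\sqrt2&0\\ \sqrt2&1&0\\ 0&0&1\end{pmatrix},\qquad
B=\begin{pmatrix}0&0&1\\ 0&0&1\end{pmatrix},
\]
so that $H=I$ and $\mu=\|L_s\|_2=\sqrt2$. For both choices, $P$ is block diagonal with a leading $2\times2$ block $P_0$, and \eqref{eq:X} gives $X=\operatorname{diag}(P_0^{-1},0)$.

For $P=\omega H$, the eigenvalues of $X(P-W)$ are $0$ and $1-(1\pm i\sqrt2)/\omega$. The method is thus convergent precisely for $\omega>3/2$, which shows that the bound in Theorem \ref{thm:sym} is attained. The smallest value of $\gamma(X(P-W))$ is $\sqrt{2/3}$, reached at $\omega=3$.

For the choice \eqref{eq:P}, Theorem \ref{thm:tri} admits $0<\omega<(\sqrt{33}-1)/8\approx0.593$. At $\omega=1/2$, we have $P-W=\operatorname{diag}(1,0,1)$, and the eigenvalues of $X(P-W)$ are $1/4$, $0$ and $0$.

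\section{Conclusion}\label{sec:5}
The convergence criterion of Yang, Zhang and Wu follows from the factorization $A=M(I-N)$ and the fact that $N$ annihilates the null spaces of $M$ and $A$. Together they give the powers of the iteration matrix in the form \eqref{eq:pow}, from which both directions of the criterion, and the limit itself, can be read off. The admissible ranges of $\omega$ for the two choices of $P$ then reduce to scalar inequalities for the quotient \eqref{eq:ray}.

\end{document}
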